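# On the Round Complexity of Set Cover in the Multi-party Communication Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove matching upper and lower bounds on the number of rounds needed to approximate Set Cover in the multi-party (coordinator) model when the communication is much smaller than the number of sets. Specifically, for $n$ elements, $m$ sets, $p$ parties and $C$ bits of communication, an $\alpha$-approximation takes
$$\Theta\left(\frac{\log n}{\log\alpha}\cdot\min\left\{\frac{\log p}{\log\alpha},\frac{\log m}{\log C}\right\}\right)$$
rounds, provided that $\log^2 n\le\alpha\le p^{1/36}$, $p\le n$, $m\le2^{\sqrt n}$ and $(n\log m)^4\le C\le m^{1/12}$. In particular, with $n$ parties, quasi-polynomially many sets and polynomial communication, every polylogarithmic approximation requires $\Omega((\log n/\log\log n)^2)$ rounds. This is the square of the previous lower bound, and the square of what suffices in the streaming and two-party models. The lower bound holds for randomized protocols that only estimate the optimum. It also applies to dynamic streaming algorithms that use a finite random seed and handle streams of unrestricted length and intermediate multiplicities.

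## 1 Introduction

An instance of Set Cover consists of a universe $\mathcal E$ of $n$ elements and a collection $\mathcal S=\{S_1,\dots,S_m\}$ of sets whose union is $\mathcal E$. The task is to cover $\mathcal E$ with as few of these sets as possible. We write OPT for the minimum number.

The greedy algorithm finds an $O(\log n)$-approximation, and it can be run on distributed data with little communication [15]. However, each of its choices waits for the previous one. Much of the work on Set Cover for massive data asks how much of this waiting is necessary. Three models have been used to study the question [8]:

1. *Streaming model:* The algorithm scans the sets a few times and has limited memory.
2. *Two-party communication model:* The sets are divided between two parties, who exchange messages.
3. *Multi-party communication model:* The sets are divided arbitrarily among $p$ parties. In each round, all parties simultaneously send a message to a coordinator, who replies with a broadcast. (In [8] such an exchange counts as two rounds.)

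Demaine, Indyk, Mahabadi and Vakilian [8] obtained a logarithmic approximation in a constant number of passes or rounds in all three models. Their multi-party protocol sends $\tilde O(mn^\delta+pn)$ bits per round. The streaming trade-off was later improved in [10], and nearly matching lower bounds were proved in [4,6]. All of these algorithms spend at least one bit on every set.

When this is too expensive, the streaming model is also well understood. Chakrabarti and Wirth [7] achieve ratio $(r+1)n^{1/(r+1)}$ with $r$ passes and $O(n\log m)$ bits. Thus $O(\log n/\log\log n)$ passes, or two-party rounds, give a polylogarithmic ratio. This many are necessary [7,6].

The lower bounds of [7,6] also hold in the multi-party model, but the algorithm does not carry over. It picks every set that covers many new elements, and parties that speak simultaneously may all offer the same elements. Parallel and distributed covering algorithms resolve such conflicts with a second loop nested inside the first [14,11]. The known communication lower bounds account for only one loop. This is also true of the bounds for maximum coverage [5] and combinatorial auctions [9,2,3], none of which exceeds the logarithm of the number of elements. Figure 1 summarizes the situation.

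| Result | Approximation | Rounds | Communication | Type |
|---|---|---|---|---|
| Greedy | $O(\log n)$ | $O(n)$ | polynomial | deterministic protocol |
| [8] | $O(4^{1/\delta}\log n)$ | $O(4^{1/\delta})$ | $\tilde O(mn^\delta+pn)$ per round | randomized protocol |
| [7] | $\log^2n$ | $O(\log n/\log\log n)$ | polynomial | protocol for $p=2$ |
| [7,6] | polylog $n$ | $\Omega(\log n/\log\log n)$ | polynomial | randomized lower bound |
| This paper | $O(\log n)$ | $O(\log n\log p)$ | polynomial | deterministic protocol |
| This paper | $\log^2n$ | $O((\log n/\log\log n)^2)$ | polynomial | deterministic protocol |
| This paper | polylog $n$ | $\Omega((\log n/\log\log n)^2)$ | polynomial | randomized lower bound |

**Fig. 1.** Bounds for $p\le n$ parties. "Polynomial" means $\mathrm{poly}(n,\log m)$. The lower bounds are stated for $p=n$ and $m=n^{\lceil\log n\rceil}$.

**Our results.** Our main result is that both loops are necessary and that their costs multiply (Theorem 2). Together with the protocols of Theorem 1, this gives the round complexity stated in the abstract, for the range of parameters given there (Corollary 1). To our knowledge, it is the first round lower bound for approximate Set Cover in this model that is super-logarithmic in $n$.

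The gap between the models appears already for a constant number of rounds. With $n$ parties, $n^{\lceil\log n\rceil}$ sets and polynomial communication, ratio $n^\varepsilon$ takes $\Theta(1/\varepsilon^2)$ rounds for small constant $\varepsilon$, while $O(1/\varepsilon)$ streaming passes suffice.

The quadratic bound uses super-polynomially many sets, and Corollary 1 shows that it has to. For ratio $O(\log n)$, our upper and lower bounds differ by a factor of $O((\log\log n)^2)$.

In Appendix A we transfer the lower bound to streams in which sets can be deleted, in the unrestricted-length model of [13,1]. In that model, deletions square the number of passes that a polylogarithmic approximation may require.

**Our techniques.** Our protocols shrink the uncovered universe step by step, as in [8]. Within a step, the parties gradually raise their claims on each element until most elements are claimed often enough to be covered cheaply.

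The lower bound forces both processes. Each element has a random string of coordinates. Some coordinates decide whether the element survives to a later and sparser part of the instance, and the others decide which party can cover it. Each party has a decreasing sequence of *views*, ending in the one set that it should contribute. The $j$-th view reads the first $j-1$ coordinates exactly and the $j$-th with noise. The party holds a large tree of candidate views, and it cannot recognize its true view $j+1$ until coordinate $j$ becomes public. Hence a round reveals only one coordinate.

A hidden, shrinking universe is the idea behind the lower bounds of [7,6]. Hiding the useful input among decoys that waste their effort on shared elements is the idea behind [2,5]. The new step is a single product distribution that repeats the second construction in full at every scale of the first, while the universe sizes of the two constructions are multiplied only once.

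**Preliminaries.** Logarithms are in base 2, and $n$ is sufficiently large throughout. Protocols may use public coins and must succeed with probability at least $2/3$ on every input. A protocol *$\alpha$-approximates* Set Cover if the coordinator outputs the indices of a cover of size at most $\alpha\cdot\mathrm{OPT}$. It *$\alpha$-estimates* Set Cover if the output is a number in $[\mathrm{OPT},\alpha\cdot\mathrm{OPT}]$.

Communication is the worst-case total length of all messages. Messages are self-delimiting, so a deterministic protocol with $C$ bits has at most $2^C$ transcripts. In the lower bound, broadcasts are free and every party sees every message.

We write $\|\cdot\|$ for total variation distance and $D(\cdot\,\|\,\cdot)$ for KL divergence in nats. We use the following standard facts.

- Conditioning on an event of probability $g$ gives a distribution with divergence at most $\ln(1/g)$ from the original one.
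- Divergence from a product distribution is at least the sum of the divergences of the marginals.
- Divergence is convex and does not increase under randomized maps.
- $\|\mu-\nu\|\le\sqrt{D(\mu\|\nu)/2}$ (Pinsker's inequality).

## 2 Protocols with Few Rounds

In this section we prove the upper bounds. Section 2.1 gives two ways to shrink the uncovered universe, and Section 2.2 iterates them.

**Theorem 1.** *Let $2\le p\le n$, and let $2\le\gamma\le n$ be an integer. Set Cover can be $O(\gamma^2\log n)$-approximated by*

*(a) a deterministic protocol with $O(\log_\gamma n\cdot(1+\log_\gamma p))$ rounds and $O(n^3\log n\log m)$ bits per round;*

*(b) for every integer $s\ge n^2$, a randomized protocol with $O(\log_\gamma n\cdot(1+\log_s m))$ rounds and $O(sn\log n\log m)$ bits per round.*

### 2.1 Reduction Modules

Both modules receive a nonempty set $U\subseteq\mathcal E$ and an integer $k$, which are known to everyone. In the analysis we assume that $k\ge\mathrm{OPT}$.

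**Definition 1.** *A* reduction step *selects some sets and announces $U'\subseteq U$ such that the selected sets cover $U\setminus U'$. It is* successful *if it selects $O(k\gamma^2\log\gamma)$ sets and $|U'|\le|U|/\gamma$.*

**Capacity Raising.** This module uses multiplicative increases in the spirit of [14,11], applied to element–party pairs instead of sets. Let $\tau=\lceil|U|/(4\gamma k)\rceil$ and $J=\lceil\log_\gamma p\rceil$. A *piece* of party $P$ is a subset of size $\tau$ of one of its sets.

Each party builds a multiset of pieces, which is initially empty. Let $\ell_P(e)$ be the number of pieces of $P$ that contain $e$, and let $\ell(e)=\sum_P\ell_P(e)$. The module is shown in Figure 2.

> **Capacity-Raising** ⟨⟨*Input:* $U,k$⟩⟩
>
> Let $\Lambda\leftarrow U$, and let $c_P(e)\leftarrow1$ for all $P$ and $e$.
>
> Repeat $2J$ times ⟨⟨*one round each*⟩⟩:
>
> 1. Each party $P$ adds pieces contained in $\{e\in\Lambda:\ell_P(e)<c_P(e)\}$ for as long as it can. It sends the new pieces and the indices of their sets.
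> 2. The coordinator removes from $\Lambda$ every $e$ with $\ell(e)\ge p$ and broadcasts $\Lambda$.
> 3. Each party $P$ multiplies $c_P(e)$ by $\gamma$ for every $e\in\Lambda$ with $\ell_P(e)=c_P(e)$.
>
> The coordinator picks pieces greedily until at most $|U|/(2\gamma)$ elements of $U\setminus\Lambda$ are uncovered. It selects the corresponding sets. The elements of $U$ outside the picked pieces form $U'$.

**Fig. 2.** A deterministic reduction step.

**Lemma 1.** *After the $2J$ rounds, $|\Lambda|\le|U|/(2\gamma)$.*

**Proof:** Assign each $e\in U$ to a set containing it in an optimal cover, and let $P(e)$ be the owner of that set. Call $e\in\Lambda$ *slack* in a round if $\ell_{P(e)}(e)<c_{P(e)}(e)$ after Step 1. At most $\tau-1$ slack elements are assigned to any one set, since otherwise its owner could add a piece. So each round has at most $k(\tau-1)\le|U|/(4\gamma)$ slack elements.

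Consider an element that stays in $\Lambda$ to the end. Whenever it is not slack, its capacity at $P(e)$ is multiplied by $\gamma$. This happens at most $J$ times, because filling a capacity of $\gamma^J\ge p$ would remove the element from $\Lambda$. The element is therefore slack in at least $J$ rounds. Hence $J|\Lambda|\le2J\cdot|U|/(4\gamma)$. □

**Lemma 2 (Capacity Raising Lemma).** *Capacity-Raising is a successful reduction step. It can be run with $O(n^3\log m)$ bits per round.*

**Proof:** At all times $c_P(e)\le1+\gamma\ell_P(e)$. If $e\in\Lambda$ at the start of a round, then $\ell(e)<p$, so at the end of that round $\ell(e)\le(\gamma+1)p$. Loads outside $\Lambda$ do not change. The total number $N$ of pieces therefore satisfies
$$N\le(\gamma+1)p|U|/\tau\le4\gamma(\gamma+1)pk.$$

Every element of $U\setminus\Lambda$ lies in at least $p$ pieces. By averaging, each greedy choice covers at least a $p/N$ fraction of the uncovered elements of $U\setminus\Lambda$. So $\lceil(N/p)\ln(2\gamma)\rceil=O(k\gamma^2\log\gamma)$ choices suffice. By Lemma 1, $|U'|\le|U|/\gamma$.

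In Step 1, let a party add each piece with the largest possible multiplicity. Then every distinct piece fills the capacity of some element, so the party sends at most $n$ distinct pieces in a round. A piece, its multiplicity and its index take $O(n+\log m)$ bits. □

**Heavy Set Sampling.** This module is the sample-and-prune method of Kumar et al. [12]. Let $\tau=\lceil|U|/(\gamma k)\rceil$, and call a set *heavy* if it contains at least $\tau$ uncovered elements of $U$.

An iteration takes two rounds. The parties report how many heavy sets they hold, and the coordinator requests $s$ independent uniformly random heavy sets. It scans them in order, selects each one that is still heavy, and broadcasts the uncovered elements. This costs $O(sn\log m)$ bits.

**Lemma 3 (Sampling Lemma).** *With probability at least $1-n^{-4}$, a sequence of $\lceil2\log_sm\rceil+4$ iterations is a successful reduction step.*

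**Proof:** Fix an iteration. Let $h_i$ be the expected fraction of the initially heavy sets that are still heavy after $i$ samples have been scanned. The sequence $h_i$ is non-increasing, and sample $i+1$ is selected with probability $h_i$. At most $n$ samples are selected, so $h_s\le n/s\le s^{-1/2}$.

After all iterations, the expected number of heavy sets is thus at most $s^{-2}\le n^{-4}$. If none remains, at most $k(\tau-1)\le|U|/\gamma$ elements are uncovered. The number of selected sets is at most $|U|/\tau\le\gamma k$. □

### 2.2 Our Protocol

For each power of two $k\le2n$, in parallel, start with $U=\mathcal E$ and run $\lfloor\log_\gamma n\rfloor+1$ reduction steps, stopping if $U$ becomes empty. Output the smallest cover found.

Consider the value $k$ with $\mathrm{OPT}\le k<2\,\mathrm{OPT}$. If all its steps are successful, they produce a cover of size
$$O(k\gamma^2\log\gamma\cdot\log_\gamma n)=O(\gamma^2\log n)\cdot\mathrm{OPT}.$$
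The communication bounds of the modules hold for every $k$, so the parallel runs multiply them by $O(\log n)$. Theorem 1 follows from Lemma 2 and Lemma 3.

## 3 Lower Bounds

In this section we prove our main result.

**Theorem 2 (Main Theorem).** *Let $\alpha\ge1$ and $L=\alpha\log n$. Suppose that $L^{24}\le p\le n\le C$ and $C^{12}\le m\le2^{\sqrt n}$. Every randomized $p$-party protocol that $\alpha$-estimates Set Cover with $C$ bits of communication uses*
$$\Omega\left(\frac{\log n}{\log L}\cdot\min\left\{\frac{\log p}{\log L},\frac{\log m}{\log C}\right\}\right)$$
*rounds.*

Section 3.1 defines two input distributions. Section 3.2 shows that their optima are far apart, and Section 3.3 shows that a short protocol cannot tell them apart. We choose the parameters at the end.

### 3.1 The Hard Distributions

Let $A,B\ge1$ be integers, and set
$$q=\lceil5\alpha A\rceil,\qquad d=q^2,\qquad T=A(B+1)-1,\qquad p_0=Ad^B,$$
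$$K=20000\,(Tp_0)^2(C+Tp_0).$$

**Elements.** There are $T$ *coordinates*. For $1\le i<A$, coordinate $i(B+1)$ is called *gate $i$*. The remaining coordinates form $A$ *runs*, each of $B$ consecutive coordinates. Gate $i$ separates run $i$ from run $i+1$.

For every element $e$ and coordinate $j$, draw a uniform symbol $x_j(e)\in[d]$ and a *noise bit* $\xi_j(e)$ that equals 1 with probability $1/q$. All these choices are independent. Let $\omega_j$ consist of the symbols and noise bits of all elements at coordinate $j$, and let $\omega=(\omega_1,\dots,\omega_T)$.

**Parties.** There is a party $P=(i,y)$ for every $i\in[A]$ and $y\in[d]^B$, so there are $p_0$ parties. At coordinate $j$, party $P$ allows the symbols
$$a_j=\begin{cases}\{1\}&\text{if $j$ is gate $i-1$ (its \textit{entry}),}\\ \{y_l\}&\text{if $j$ is the $l$-th coordinate of run $i$,}\\ [d]\setminus\{1\}&\text{if $j$ is gate $i$ (its \textit{exit}),}\\ [d]&\text{otherwise.}\end{cases}$$
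Parties with $i=1$ have no entry, and parties with $i=A$ have no exit. The coordinates with $a_j\ne[d]$ are *constrained*. They are consecutive, and there are at most $B+2$ of them. We omit $P$ from the notation when it is clear.

**Definition 2.** *The* views *of a party are $V_0=\mathcal E$,*
$$V_j=\{e:\ x_l(e)\in a_l\text{ for all }l<j,\text{ and }(x_j(e)\in a_j\text{ or }\xi_j(e)=1)\}\qquad(1\le j\le T),$$
*and $V_{T+1}=\{e:x_l(e)\in a_l\text{ for all }l\le T\}$.*

The views are decreasing, and for $j\le T$ the view $V_j$ is determined by $\omega_{\le j}$. Let $\sigma_j=\Pr[e\in V_j]$. A *level-$j$ thinning* of a set keeps each of its elements independently with probability $\sigma_j/\sigma_{j-1}$. The party's *thinning chain* starts at $\mathcal E$ and applies thinnings of levels $1,\dots,T+1$ in turn.

The next lemma says that the first $j-1$ coordinates do not help to predict how $V_j$ continues.

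**Lemma 4 (Delay Lemma).** *The views of a party are distributed as its thinning chain. Moreover, for $1\le j\le T$, conditioned on $\omega_{<j}$ and $V_j$, the views $V_{j+1},\dots,V_{T+1}$ are distributed as the continuation of this chain from $V_j$.*

**Proof:** The elements are independent and the views are nested, which gives the first claim.

For the second claim, fix $\omega_{<j}$. An element that violates a constraint before coordinate $j$ belongs to none of $V_j,\dots,V_{T+1}$. For any other element, membership in these views depends only on its symbols and noise bits at coordinates $j,\dots,T$. These are independent of $\omega_{<j}$. Hence, for $l>j$,
$$\Pr[e\in V_l\mid\omega_{<j},\,e\in V_j]=\sigma_l/\sigma_j.$$
The elements remain independent under the conditioning, which proves the claim. □

**Inputs.** A level $j\in\{2,\dots,T+1\}$ is *branching* for a party if coordinate $j-1$ or coordinate $j$ is constrained. Level 1 is never branching. At a non-branching level $j\ge2$ we have $V_j=V_{j-1}$, and the thinning does nothing.

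The party's *tree* has depth $T+1$. A node of depth $j-1$ has $K$ children if level $j$ is branching, and one child otherwise. There are at most $K^{B+3}$ leaves.

Label the root with $\mathcal E$, and label every node of depth $j\ge1$ with an independent level-$j$ thinning of its parent's label. Independently, choose a uniformly random root-to-leaf path, the *spine*. Its labels $W_0,\dots,W_{T+1}$ form a thinning chain.

Let $\mu_P(\cdot\mid v_{\le h})$ be the distribution of the labeled tree given $W_{\le h}=v_{\le h}$. To sample from it, choose a uniform spine, write $v_0,\dots,v_h$ on its first nodes, and generate all other labels by thinning. The spine is not marked in the result.

**Definition 3.** *For $h\in\{T,T+1\}$, the distribution $\mathcal D_h$ is sampled as follows. Draw $\omega$. Then, independently for each party $P$, draw a labeled tree from $\mu_P(\cdot\mid V_{\le h})$. The sets of $P$ are the labels of its leaves. One fixed party also holds all $n$ singletons.*

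### 3.2 The Size of an Optimal Cover

**Lemma 5.** *Under $\mathcal D_{T+1}$, we always have $\mathrm{OPT}\le p_0$.*

**Proof:** Every party holds its view $V_{T+1}$. Given an element $e$, let $i$ be the number of the first gate at which its symbol is not 1, or let $i=A$ if there is no such gate. Let $y$ be its string of symbols on run $i$. Then $e$ belongs to the view $V_{T+1}$ of party $(i,y)$. □

**Lemma 6.** *Suppose that there are at most $m$ sets and that $n\ge8d^{A+2B}\ln(40m)$. Under $\mathcal D_T$, we have $\mathrm{OPT}>\alpha p_0$ with probability at least $19/20$.*

**Proof:** Let $Z$ be the set of elements that have symbol 1 at every gate and noise bit 0 at every coordinate. Since $T/q\le(B+1)/5$,
$$\zeta:=\Pr[e\in Z]=d^{-(A-1)}(1-1/q)^T\ge d^{-(A-1)}4^{-T/q}\ge d^{-(A-1)}2^{-B}.$$

Fix the positions of the spines, which are independent of $\omega$. Consider a leaf with label $S$ in some party's tree. Let $j$ be the largest depth, at most $T$, at which its ancestor lies on the spine. Level 1 does not branch, so $j\ge1$. The set $S$ keeps each element of $V_j$ independently with probability $\sigma_{T+1}/\sigma_j$.

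Put $\theta_l=|a_l|/d$ and $\theta'_l=\Pr[x_l(e)\in a_l\mid e\in Z]$. Then
$$\Pr[e\in V_j\mid e\in Z]=\prod_{l\le j}\theta'_l,\qquad \sigma_j=\Big(\theta_j+\frac{1-\theta_j}q\Big)\prod_{l<j}\theta_l,\qquad\sigma_{T+1}=\prod_{l\le T}\theta_l.$$
Consequently,
$$\Pr[e\in S\mid e\in Z]\le\min\{1,q\theta_j\}\cdot\prod_{l\le j}\theta'_l\cdot\prod_{l>j}\theta_l.\tag{1}$$
Each of the $B$ coordinates in the party's run contributes $1/d$ to the two products, and no factor exceeds 1. We gain a further factor of at most $1/q$ in each of the following cases.

- If $j$ precedes the party's entry, the entry contributes $\theta_l=1/d$.
- If $j$ is the entry or lies in the party's run, then $q\theta_j=1/q$.
- If $j$ is the exit or follows it, the exit contributes $\theta'_l=0$.

These cases are exhaustive, because run 1 starts at coordinate 1 and run $A$ ends at coordinate $T$. So (1) is at most $1/(qd^B)$.

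Thus $|S\cap Z|$ is binomial with mean at most $\lambda=n\zeta/(qd^B)$. Note that $\lambda\ge nd^{-(A+2B)}\ge8\ln(40m)$. Chernoff bounds give
$$\Pr[|S\cap Z|\ge2\lambda]\le e^{-\lambda/3}\qquad\text{and}\qquad\Pr[|Z|\le n\zeta/2]\le e^{-\lambda/8}.$$
By a union bound, with probability at least $19/20$ we have $|Z|\ge n\zeta/2$ and every set contains at most $2\lambda$ elements of $Z$. The latter holds trivially for the singletons. In this event,
$$\mathrm{OPT}\ge\frac{n\zeta}{4\lambda}=\frac{qd^B}4>\alpha p_0.\qquad\square$$

### 3.3 One Coordinate per Round

We first show that a short message depends very little on the unknown part of the spine.

**Lemma 7 (Hiding Lemma).** *Fix a party and $1\le j\le h\le T+1$, and condition its tree and spine on $W_{\le j}=v_{\le j}$. Let $W=(W_{j+1},\dots,W_h)$ have distribution $\nu$. Let $F$ be a set of labeled trees of probability $f>0$, and let $M$ be a function on $F$ with at most $2^C$ values. Then*
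$$\mathbb E_{w\sim\nu}\big\|\mathrm{law}(M\mid F,W=w)-\mathrm{law}(M\mid F)\big\|\le\sqrt{\frac{2(C+\ln(1/f))}K}.$$
*If the event $F\cap\{W=w\}$ has probability zero, the first distribution is taken to equal the second.*

**Proof:** If none of the levels $j+1,\dots,h$ is branching, then $W$ is constant and there is nothing to prove.

Otherwise, let $l$ be the first branching level after $j$. The spine node of depth $l-1$ has label $v_j$. Let $Y_1,\dots,Y_K$ be the labeled subtrees rooted at its children. They are independent and identically distributed. Given the whole labeled tree and this spine node, the spine continues into a uniformly random one of these subtrees and follows a uniformly random path in it.

Let $G$ be any set of labeled trees of probability $g>0$. The facts about divergence give
$$D(\mathrm{law}(W\mid G)\,\|\,\nu)\le\frac1K\sum_{i=1}^KD(\mathrm{law}(Y_i\mid G)\,\|\,\mathrm{law}(Y_i))\le\frac{\ln(1/g)}K.$$
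Apply this to $G=F\cap\{M=b\}$ and average over $b\sim\mathrm{law}(M\mid F)$. The average of $\ln(1/g)$ is $\ln(1/f)$ plus the entropy of $M$ given $F$, which is at most $C$. By Pinsker's and Jensen's inequalities,
$$\big\|\mathrm{law}(M,W\mid F)-\mathrm{law}(M\mid F)\otimes\nu\big\|\le\varepsilon:=\sqrt{\frac{C+\ln(1/f)}{2K}}.$$

In particular, $\|\mathrm{law}(W\mid F)-\nu\|\le\varepsilon$. Now draw $w\sim\nu$ and then draw $M$ from $\mathrm{law}(M\mid F,W=w)$. The resulting pair is within $\varepsilon$ of $\mathrm{law}(M,W\mid F)$, and hence within $2\varepsilon$ of $\mathrm{law}(M\mid F)\otimes\nu$. This last distance is the expectation in the statement. □

**Lemma 8.** *For every deterministic protocol with at most $T$ rounds and $C$ bits, the distributions of the transcript under $\mathcal D_T$ and $\mathcal D_{T+1}$ are within distance $1/10$.*

**Proof:** Fix $h\in\{T,T+1\}$. We show that the transcript under $\mathcal D_h$ is within $1/20$ of a distribution that does not depend on $h$.

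Let $\pi$ be a transcript of the first $j-1$ rounds. Let $F_P(\pi)$ be the set of labeled trees of party $P$ that are consistent with its messages in $\pi$. Let $M_P$ be its next message, viewed as a function on $F_P(\pi)$. The transcript $\pi$ occurs exactly when every party's tree lies in its set $F_P(\pi)$. The trees are independent given $\omega$, so they remain independent given $\omega$ and $\pi$.

The transcript under $\mathcal D_h$ can therefore be generated by the following *real process*. Draw $\omega$. In round $j$, draw the messages independently, that of party $P$ from
$$\mathrm{law}\big(M_P\mid F_P(\pi),\ W_{\le h}=V_{\le h}\big).\tag{2}$$
The *ideal process* is the same, except that in round $j$ it uses
$$\mathrm{law}\big(M_P\mid F_P(\pi),\ W_{\le j}=V_{\le j}\big).\tag{3}$$
It halts if it has to condition on an event of probability zero. The ideal process does not depend on $h$.

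Run both processes with the same $\omega$. As long as their transcripts agree, couple each pair of messages optimally. Let $\eta=1/(40Tp_0)$, and call party $P$ *exposed* in round $j$ if
$$\mu_P(F_P(\pi)\mid V_{\le j})<\eta2^{-C}.$$
For fixed $j$ and $P$ we bound two probabilities.

*Exposure is unlikely in the real process.* By the first part of Lemma 4, under $\mathcal D_h$ the tree of $P$ given $V_{\le j}=v$ has distribution $\mu_P(\cdot\mid v)$. Hence $\Pr[\pi\mid V_{\le j}=v]\le\mu_P(F_P(\pi)\mid v)$. Summing over at most $2^C$ transcripts shows that $P$ is exposed in round $j$ with probability at most $\eta$.

*Without exposure, the messages usually agree.* In the ideal process, $\pi$ is generated from $\omega_{<j}$ and independent coins. So $\pi$ is independent of $\omega_{\ge j}$ given $\omega_{<j}$. By the second part of Lemma 4, given $\omega_{<j}$, $\pi$ and the view $V_j$ of $P$, the later views of $P$ follow the thinning chain. This conditioning also determines whether $P$ is exposed. If it is not, Lemma 7 bounds the expected distance between (2) and (3) by
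$$\sqrt{\frac{2(2C+\ln(40Tp_0))}K}\le\sqrt{\frac{8(C+Tp_0)}K}=\frac1{50Tp_0}.$$
This bounds the probability that the transcripts agree before round $j$, that $P$ is not exposed, and that its two messages differ.

Summing over all rounds and parties, the two processes disagree with probability at most $1/40+1/50<1/20$. □

**Proof of Theorem 2:** Choose
$$A=\left\lfloor\frac{\log n}{24\log L}\right\rfloor,\qquad B=\left\lfloor\frac1{12}\min\left\{\frac{\log p}{\log L},\frac{\log m}{\log C}\right\}\right\rfloor.$$
The hypotheses give $A,B\ge1$. Also $q\le6\alpha A\le L$, so $d^A\le n^{1/12}$ and $d^B\le p^{1/6}$. The construction fits the given parameters:

- The number of parties is $p_0\le Lp^{1/6}\le p^{5/24}$.
- For large $n$ we have $Tp_0\le n^{1/4}$, and hence $K\le C^2$. The number of sets is at most $n+p_0K^{B+3}\le C^{2B+8}\le m$.
- We have $8d^{A+2B}\ln(40m)=O(n^{5/12}\sqrt n)\le n$, so Lemma 6 applies.

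Add empty sets and idle parties to reach exactly $m$ sets and $p$ parties.

Suppose that a protocol uses at most $T$ rounds. By Lemma 5, under $\mathcal D_{T+1}$ its output is at most $\alpha p_0$ with probability at least $2/3$. By Lemma 6, under $\mathcal D_T$ this probability is at most $1/3+1/20$. Some fixing of the coins preserves the difference, which exceeds $1/10$. This contradicts Lemma 8. Hence at least $T+1=A(B+1)$ rounds are needed. □

**Corollary 1.** *Suppose that $\log^2n\le\alpha\le p^{1/36}$, $p\le n$, $m\le2^{\sqrt n}$ and $(n\log m)^4\le C\le m^{1/12}$. The number of rounds needed to $\alpha$-approximate, or to $\alpha$-estimate, Set Cover with $C$ bits is*
$$\Theta\left(\frac{\log n}{\log\alpha}\cdot\min\left\{\frac{\log p}{\log\alpha},\frac{\log m}{\log C}\right\}\right).$$

**Proof:** Here $L\le\alpha^{3/2}$, so Theorem 2 gives the lower bound.

For the upper bound, apply Theorem 1 with $s=\lfloor\sqrt C\rfloor$ and $\gamma=\lfloor c\sqrt{\alpha/\log n}\rfloor$, where $c$ is a small constant. The ratio is at most $\alpha$, and $\log\gamma=\Omega(\log\alpha)$. The two protocols use $O(n^3\log^3n\log m)$ and $O(sn\log^2n\log^2m)$ bits in total, and both quantities are at most $C$. Use the protocol with fewer rounds. □

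Substituting $p=n$ in Theorem 2 gives the following.

**Corollary 2.** *With $n$ parties, estimating Set Cover within any polylogarithmic factor requires $\Omega((\log n/\log\log n)^2)$ rounds if $m=n^{\lceil\log n\rceil}$ and the communication is polynomial in $n$. If $m=2^{\lfloor\sqrt n\rfloor}$, the same bound holds even with $2^{n^{1/3}}$ bits of communication.*

## A Dynamic Streaming Lower Bound for Set Cover

In this section we apply Theorem 2 to streams with deletions. The connection between such streams and simultaneous messages is due to [13], was extended to several passes in [1], and was used for maximum coverage in [5]. We prove the version that we need, since our number of passes is not constant.

**Our model.** An *item* is a pair $(i,S)$ with $i\in[m]$ and $S\subseteq\mathcal E$. A *dynamic stream* inserts and deletes items. No multiplicity ever becomes negative, and at the end exactly one copy of one item remains for each $i$. The length of the stream and the intermediate multiplicities are unrestricted.

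An algorithm with $r$ passes and $s$ bits first draws a seed from a finite set, which it stores for free. It then acts as a deterministic automaton with at most $2^s$ states. The automaton reads the stream $r$ times and is told when each pass ends. It must succeed with probability at least $2/3$ on every stream. Our proof does not cover algorithms that rely on a bound on the length of the stream.

**Our result.**

**Theorem 3.** *Let $\alpha\ge1$ and $L=\alpha\log n$. Suppose that $L^{24}\le n\le s$ and $s^{36}\le m\le2^{\sqrt n}$. In the model above, every algorithm that $\alpha$-estimates Set Cover with $s$ bits makes*
$$\Omega\left(\frac{\log n}{\log L}\cdot\min\left\{\frac{\log n}{\log L},\frac{\log m}{\log s}\right\}\right)$$
*passes.*

**Lemma 9.** *An algorithm with $r$ passes and $s$ bits yields an $r$-round $p$-party protocol for the same problem in which the parties send at most $pr^2s$ bits.*

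**Proof:** Let $Q$ be the finite set of pairs (seed, state). Every sequence of updates, valid or not, induces a map $Q\to Q$ that preserves the seed. We compose maps from left to right. For an integer vector $z$ indexed by items, let $\mathcal M_z$ be the set of maps induced by sequences with net effect $z$.

Choose a map in $\mathcal M_0$ with the smallest image. Some power $\phi$ of it is idempotent. Let $R$ be the image of $\phi$, and let $G_z$ consist of the restrictions to $R$ of the maps $g\phi$ with $g\in\mathcal M_z$.

Each member of $G_z$ is a permutation of $R$. Indeed, for $g'\in\mathcal M_{-z}$ the map $\phi g\phi g'$ lies in $\mathcal M_0$. Its image thus has at least $|R|$ points, so $g\phi$ is injective on $R$.

Clearly $G_yG_z\subseteq G_{y+z}$ for all $y,z$. Since these are nonempty sets of permutations, they all have the same size, and so $G_yG_z=G_{y+z}$. In particular, $G_0$ is a group and $G_z=gG_0$ for every $g\in G_z$.

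For a tuple $u\in R^j$, let $O_z(u)=\{ug:g\in G_z\}$. This is an orbit of $G_0$, so any one of its members determines it. A uniform $g\in G_z$ makes $ug$ uniform in $O_z(u)$. Moreover, $O_{z+y}(u)=O_z(u)G_y$. Thus $O_z(u)=O_{z'}(u)$ implies $O_{z+y}(u)=O_{z'+y}(u)$. Replacing one summand at a time, we conclude that the orbits $O_{z_1}(u),\dots,O_{z_p}(u)$ determine $O_{z_1+\dots+z_p}(u)$.

Now let $z_1,\dots,z_p$ describe the inputs of the parties, and let $z$ be their sum. For a uniform $g\in G_z$, consider the following stream:

1. Insert every item $H$ times.
2. Apply a fixed sequence with net effect 0 that induces $\phi$.
3. Apply a fixed sequence with net effect $z$ that induces $g$ on $R$.
4. Delete every item $H$ times.

Only finitely many sequences occur here, so one value of $H$ makes all these streams valid. The stream is independent of the seed, so the algorithm succeeds on it with probability at least $2/3$.

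The protocol simulates this run with a public seed. Let $u_j\in R$ be the configuration before Part 3 in pass $j$, and let $w_j=u_jg$. The seed and $w_1,\dots,w_{j-1}$ determine $u_j$. In round $j$, party $i$ sends one member of $O_{z_i}(u_1,\dots,u_j)$, using $js$ bits. The coordinator computes $O_z(u_1,\dots,u_j)$. It picks a uniform member that begins with $w_1,\dots,w_{j-1}$ and broadcasts its last entry as $w_j$.

This is exactly the distribution of $u_jg$ given the earlier passes. Finally, $w_r$ determines the output of the algorithm. □

To prove Theorem 3, we may assume that $r\le\log^2n$, so that $nr^2s\le s^3$. The theorem then follows from Lemma 9 and Theorem 2 with $p=n$ and $C=s^3$.
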